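# Recommendation aided Caching under Quality Constraints: Optimal Approximation and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint caching and recommendation when every list shown to a user must meet that user's quality requirement. The requirement destroys submodularity. For any monotone quality measure, any network of caches, and position-biased or cascading users, we give a policy that learns from cache hits alone and earns half of the optimal hits with $O(\sqrt T)$ regret. Under the Small-Set Expansion Hypothesis, no efficient algorithm beats one half. For the additive constraint left open by Pavamana and Singh, with lists of length $R$ and acceptability $w$, the least loss in hit rate achievable in polynomial time is $\big(\frac{1+\sqrt2}{2\sqrt{2\pi}}+o(1)\big)w/\sqrt R$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When the preferences in this constraint are unknown, the larger of regret and quality violation has minimax order $\big(NR/(C(1-w))\big)^{1/3}T^{2/3}$ up to a logarithm, for $N$ contents and cache size $C$.

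## I. Introduction

Edge caches reduce backhaul traffic only when users request what is stored. A recommender can steer requests towards stored contents, but users will not tolerate lists far from their interests. The central problem is therefore to maximize cache hits while every user receives a good enough list.

Pavamana and Singh [1] cast caching with recommendations as a combinatorial multi-armed bandit. Their base station (BS) may recommend any cached contents, so the optimal cache is found by sorting. They leave open how to handle a recommendation quality constraint, and users who scan a list until something interests them. We address both questions.

### A. Related Works

Chatzieleftheriou et al. [2] confine lists to a window of preferred contents, and Fu et al. [3] impose a quality threshold on each list. Both prove NP-hardness and propose heuristics. Tsigkari and Spyropoulos [4] obtain constant approximation ratios by moving quality into the objective, which makes it submodular but guarantees nothing to an individual user. We know of no constant ratio for a hard threshold on list quality.

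Bura et al. [5] study caching when only hits are observed, and Kveton et al. [6] study cascading users. Recent bandit algorithms for set functions [7], [8] require submodularity.

Our factor-two argument follows the pattern of valid utility games [9], their use in caching [10], and their extension to no-regret play [11]. Those results assume submodular welfare; Lemma 1 supplies the needed inequality without it. The cache update is exponential weights for slates [12] with pivotal sampling [13]. Lemma 2 is a special case of known facts on negative association [14], [15].

With a window constraint the problem is essentially multi-coverage, whose optimal relative loss is about $1/\sqrt{2\pi R}$ [16], [17]. Our NP-hardness proofs place new gadgets in the reduction framework of [17]–[19].

**Our Contributions.**

- A hit-only policy attains ratio $1/2$ under every monotone quality constraint (Theorem 1), and this ratio is conditionally optimal (Theorem 4(a)).
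- For the constraint of [1], we find the optimal polynomial-time loss, including its leading constant (Theorems 2 and 4(b)). We also rule out the ratio $1-1/e$ (Theorem 4(c)).
- We determine the cost of learning that constraint (Theorem 3).

**Organisation of the paper.** Section II gives the model and Section III the algorithms. Section IV treats unknown preferences, Section V gives the hardness results, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Caching Problem

There are contents $\mathcal N=\{1,\dots,N\}$, $U$ users and $B$ BSs. In each slot, BS $b$ caches a set $Y_b$ of at most $C<N$ contents; write $\mathbf Y=(Y_b)_b$. User $u$ reaches a set $\mathcal B_u$ of BSs, and so the contents $Y^u=\bigcup_{b\in\mathcal B_u}Y_b$.

Each user sees an ordered list of $R$ distinct contents and makes at most one request. A request in $Y^u$ is a *hit*, served by the lowest-numbered BS in $\mathcal B_u$ that holds the content. A BS observes only the requests it serves. The *hit rate* is the number of hits divided by $U$.

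User $u$ ranks contents by relevance, with $i\succ_u j$ meaning that $i$ is more relevant. An *upgrade* of a set replaces a member by a more relevant non-member.

**Assumption 1 (quality).** The acceptable lists of $u$, viewed as sets, form a nonempty family closed under upgrades.

This covers any threshold on a nonnegative combination of the sorted relevance scores in the list, such as their sum, minimum, median or discounted sum.

User $u$ requests $i$ with probability $o_u(i)+r_u(i)$. Here $o_u\ge0$ does not depend on the list, while $r_u\ge 0$ depends on the list and vanishes outside it. For a vector $v$, write $v(A)=\sum_{i\in A}v(i)$.

**Assumption 2 (response).** There is a monotone submodular $f_u$, with $f_u(\emptyset)=0$ and nondecreasing under upgrades, such that $r_u(A)\le f_u(A)$ for every subset $A$ of the list. Equality holds when $A$ heads the list in order of relevance.

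Let $w_u$ be the probability that $u$ consults the list, called the *acceptability*. Two examples satisfy Assumption 2.

- **Position bias.** Position $k$ is chosen with probability $v_k$, where $v_1\ge v_2\ge\cdots$ and $v_k=0$ for $k>R$. Then $f_u(A)=w_u\sum_{k\le|A|}v_k$. This includes the uniform and Zipf models of [1].
- **Cascade.** The user requests the first attractive content on the list, if any. Contents attract independently, with probabilities $a_u(i)$ nondecreasing in relevance. Then $f_u(A)=w_u\big(1-\prod_{i\in A}(1-a_u(i))\big)$.

The **basic model** is that of [1] with the constraint proposed in its Remark 3. It has one BS, $R\le C$, and fixed preference distributions $p_u$. Given the lists, requests are independent, with $o_u=(1-w_u)p_u$ and $r_u(i)=w_u/R$ on the list. A list $X$ is acceptable when
$$p_u(X)\ge Q_u. \tag{1}$$

### A. Content Caching Problem

Let $\mathcal F_u$ consist of all subsets of acceptable lists. By Assumption 2, the best expected hit rate of a placement is
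$$H(\mathbf Y)=\frac1U\sum_u H_u(Y^u),\qquad H_u(S)=o_u(S)+\max_{A\subseteq S,\ A\in\mathcal F_u}f_u(A).$$
Let $\mathrm{OPT}=\max_{\mathbf Y}H(\mathbf Y)$.

Outside the basic model, all user data may change between slots as a function of the past. We then write $H_t$. If $\mathrm{hit}_t$ is the realized hit rate, the $\alpha$-regret is
$$\mathrm{Reg}_\alpha(T)=\max_{\mathbf Y^*}\ \mathbb E\sum_{t=1}^T\big(\alpha H_t(\mathbf Y^*)-\mathrm{hit}_t\big).$$

**Remark 1.** $H$ is not submodular even in the basic model. Take $R=2$, $p=(3,3,2,2,1)/11$ and $Q=4/11$. The caches $\{5\}$, $\{4,5\}$ and $\{3,4,5\}$ allow $1$, $1$ and $2$ cached recommendations, although contents 3 and 4 are interchangeable.

## III. Algorithm Design

In this section the recommender sees the caches, knows $\succ_u$, and can test whether a list is acceptable. The *completion* of a set $A$ with $|A|\le R$ adds the $R-|A|$ most relevant contents outside $A$. By Assumption 1, $A\in\mathcal F_u$ exactly when its completion is acceptable.

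*Pivotal sampling* rounds $y\in[0,1]^N$ with integer sum to a binary vector $\chi$. For $N=1$, set $\chi=y$. Otherwise put $k=\mathbb 1\{y_1+y_2>1\}$ and $y_*=y_1+y_2-k$, and recursively round $(y_*,y_3,\dots,y_N)$. An independent coin then sets $(\chi_1,\chi_2)$ to $(\chi_*,k)$ or $(k,\chi_*)$. Its bias is chosen so that $\mathbb E\chi_1=y_1$, which is possible because $y_1$ lies between $y_*$ and $k$.

**Algorithm 1: Caching from hits** (run independently by each BS, with $\epsilon\in(0,1]$)

1. Set $\eta=\epsilon C/N$ and $y_i=C/N$ for all $i$. Repeat steps 2–4 in every slot.
2. Draw the cache from $y$ by pivotal sampling. Lists are built by Algorithm 2.
3. Let $Z_i$ be the number of requests for $i$ served by this BS, divided by $U$.
4. Replace $y_i$ by $\lambda y_i e^{\eta Z_i/y_i}$ clipped to $[\eta,1]$, with $\lambda$ chosen so that $\sum_i y_i=C$.

**Algorithm 2: Subroutine: Build the list of user $u$**

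1. Sort $Y^u$ by decreasing relevance, and let $P$ be its longest initial segment in $\mathcal F_u$.
2. Show the completion of $P$, with $P$ first in order of relevance.

Let $S_{\succ i}=\{j\in S:j\succ_u i\}$ and $f_u(i\mid A)=f_u(A+i)-f_u(A)$. Define
$$\gamma_{u,i}(S)=o_u(i)+f_u(i\mid S_{\succ i})\,\mathbb 1\{S_{\succ i}+i\in\mathcal F_u\}.$$
This is nonincreasing in $S$ and does not depend on whether $i\in S$.

**Lemma 1.** *If $Y^u=S$, then under Algorithm 2 user $u$ requests each $i\in S$ with probability $\gamma_{u,i}(S)$. These probabilities sum to $H_u(S)$. Moreover, for every $S^*$,*
$$H_u(S^*)\le H_u(S)+\sum_{i\in S^*\setminus S}\gamma_{u,i}(S). \tag{2}$$

Call $\Phi$ a *chain maximum* if it is a maximum of finitely many affine functions whose coefficient vectors are totally ordered coordinatewise.

**Lemma 2.** *Pivotal sampling satisfies $\mathbb E\chi=y$ and $\sum_i\chi_i=\sum_i y_i$. In addition:*

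*(a) $\mathrm{Cov}(\chi_i,g)\ge0$ for every nonincreasing function $g$ of the other coordinates.*

*(b) Let $\xi_i$ be $\chi_i$ times an independent Bernoulli variable. For a chain maximum $\Phi$, the expectation $\mathbb E\Phi(\xi)$ is at most its value for independent coordinates with the same means.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $K=BN\ln(N/C)$. Algorithm 1 with $\epsilon=\min\{1,\sqrt{K/T}\}$ shows only acceptable lists and has*
$$\mathrm{Reg}_{1/2}(T)\le\sqrt{KT}.$$
*If $o_u$ and $f_u$ are known, a placement of expected value at least $(1/2-\epsilon)\mathrm{OPT}$ can be computed, for any $\epsilon>0$, in time polynomial in $N,U,B,1/\epsilon$.*

**Remark 2.** The policy does not know the acceptabilities, the popularities or which response model applies. The BSs exchange no statistics.

In the basic model with known parameters, long lists allow much more. Solve the linear program
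$$
\begin{aligned}
\max\quad&\frac1U\sum_u\Big(\langle o_u,y\rangle+\frac{w_u}{R}\sum_i z_{ui}\Big)\\
\text{subject to}\quad&\textstyle\sum_i y_i=C,\quad \sum_i x_{ui}=R,\quad \langle p_u,x_u\rangle\ge Q_u,\\
&0\le z_{ui}\le x_{ui}\le1,\quad z_{ui}\le y_i\le1 .
\end{aligned}\tag{3}
$$
Draw the cache $Y$ from $y$ by pivotal sampling and apply Algorithm 2. Put
$$c_*=\frac{1+\sqrt2}{2\sqrt{2\pi}}=0.4815\ldots$$

**Theorem 2.** *In the basic model with all $w_u\le w$, every list is acceptable and*
$$\mathbb E H(Y)\ge\mathrm{OPT}-w\big(c_*R^{-1/2}+O(R^{-2/3})\big).$$

Constants hidden in $O(\cdot)$ are absolute throughout.

## IV. Unknown Users' Preferences

Now consider the basic model with $p_u$ and $w_u$ unknown, so that (1) cannot be tested. The BS knows $T$, the thresholds $Q_u$ and a bound $w_u\le w<1$. Since the constraints are personal, we assume that it sees which user caused each hit. If $X_{u,t}$ is the list shown to $u$ in slot $t$, define
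$$\mathrm{Vio}(T)=\mathbb E\sum_{t=1}^T\frac1U\sum_u\big(Q_u-p_u(X_{u,t})\big)_+,$$
$$\kappa=\frac{NR}{C(1-w)},\qquad \Psi=\min\{T,\ \kappa^{1/3}T^{2/3}\}.$$

**Algorithm 3: Unknown preferences**

1. Set $\zeta=\Psi/T$, $\Lambda=R\ln N+\ln(4UT)$ and $n=\lceil3\Lambda/((1-w)\zeta^2)\rceil$.
2. Split $\mathcal N$ into $\lceil N/C\rceil$ blocks of size at most $C$. Cache each for $n$ slots while recommending contents outside it. Let $\hat o_u(i)$ be the resulting request frequencies.
3. Let $\hat w_u$ be $1-\hat o_u(\mathcal N)$ clipped to $[0,w]$. Rank contents by $\hat o_u$. Accept the top $R$ contents as a list, and every list $X$ with $\hat o_u(X)\ge(Q_u-2\zeta)\hat o_u(\mathcal N)$.
4. Solve the estimated instance, and keep its cache and lists until slot $T$.

**Theorem 3.** *Let $2\le R\le C\le N/5$.*

*(a) Suppose $U\ge C$, and the solver in step 4 returns expected value at least $\alpha$ times the optimum minus $\beta$. Then*
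$$\max\{\mathrm{Reg}_\alpha(T)-\beta T,\ \mathrm{Vio}(T)\}=O(\Psi\ln(NUT)).$$

*(b) For $U=C\lfloor(N-C)/2\rfloor$, every policy has an instance on which*
$$\max\{\mathrm{Reg}_1(T),\mathrm{Vio}(T)\}\ge\Psi/200 .$$

**Remark 3.** Exhaustive search gives $(\alpha,\beta)=(1,0)$, so the two parts match. Theorems 1 and 2 provide polynomial-time solvers. The regret bound of [1] has a leading term that falls as acceptability grows. Here the minimax rate rises, because users who follow recommendations reveal less about their preferences.

## V. Hardness Results

Let $e(S,S')$ count ordered adjacent pairs in $S\times S'$. The Small-Set Expansion Hypothesis (SSEH) [20] states that for every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following cases are NP-hard to distinguish, given a $d$-regular graph on $n$ vertices:

- **Yes:** some set $S$ of $\delta n$ vertices has $e(S,S)\ge(1-\eta)d|S|$.
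- **No:** every set $S$ of $\delta n$ vertices has $e(S,S)\le\eta d|S|$.

**Theorem 4.** *Fix a rational $w\in(0,1]$. The following hold with one BS, the request probabilities of the basic model, and all $w_u=w$.*

*(a) Under SSEH, any constant ratio above $1/2$ is NP-hard, even when list quality is a sum of two order statistics of the preferences.*

*(b) Under constraint (1), for each fixed $R\ge2$, additive error below $w\big(c_*R^{-1/2}-O(R^{-2/3})\big)$ is NP-hard.*

*(c) Under constraint (1), for a sufficiently large fixed $R$, ratio $0.589$ is NP-hard.*

**Remark 4.** The instances in (a) have $\mathrm{OPT}\ge w/R$. Consider an efficient policy that shows only acceptable lists and has $\mathrm{Reg}_\alpha(T)\le\mathrm{poly}(N,U)\,T^{1-c}$ for constants $\alpha>1/2$ and $c>0$. Simulating it for polynomially many slots would beat ratio $1/2$. So under SSEH no such policy exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

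## VI. Conclusion and Future Work

We determined the best efficient ratio for monotone quality constraints, assuming SSEH. For the constraint of [1], we determined the best efficient additive error for long lists and the minimax learning rate.

Two questions remain. The worst-case *ratio* under (1) is only located between $1/2$ and $0.589$. Our cascade guarantee also needs attraction to follow the relevance ranking, and we do not know what is possible without this.

## Appendix

### A. Proof of Lemma 1

Drop the subscript $u$. The family $\mathcal F$ is closed under subsets. It is also closed under upgrades: if $A\subseteq X$ with $X$ acceptable, then an upgrade $A-j+i$ lies in $X$ or in $X-j+i$.

Let $\tau$ be the most relevant content in $\mathcal N$ with $S_{\succ\tau}+\tau\notin\mathcal F$. If there is none, let $\tau$ be a symbol below all contents. For every content $j\preceq\tau$ we have $S_{\succ\tau}+j\notin\mathcal F$, by closure under upgrades.

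Hence Algorithm 2 selects $P=S_{\succ\tau}$, and its list contains no other member of $S$. The indicator in $\gamma_i(S)$ equals $\mathbb 1\{i\succ\tau\}$. Assumption 2, applied to successive prefixes of $P$, gives the stated request probabilities. Their sum is $o(S)+f(P)$.

Take $A\in\mathcal F$, and split it into $A^+=A_{\succ\tau}$ and $A^-=A\setminus A^+$. We claim that
$$|A^-|\le|P\setminus A|.$$
Otherwise, replace the most relevant member of $A^-$ by $\tau$, and upgrade $|P\setminus A|$ other members to those of $P\setminus A$. The result lies in $\mathcal F$ and contains $P+\tau$, a contradiction.

So $A$ can be upgraded to a subset of $A^+\cup P$. Since $S_{\succ i}\subseteq P$ for $i\succ\tau$, submodularity gives
$$f(A)\le f(A^+\cup P)\le f(P)+\sum_{i\in A^+\setminus S}f(i\mid S_{\succ i}).$$
For $A\subseteq S$ the sum is empty, so $H(S)=o(S)+f(P)$. For $A\subseteq S^*$, adding $o(S^*)\le o(S)+o(S^*\setminus S)$ gives (2). ∎

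### B. Proof of Lemma 2

Each recursive step preserves the sum and the means.

(a) Use induction on $N$ and condition on the coin for coordinates 1 and 2. Given the coin, either $\chi_i$ is constant, or it is a coordinate of the smaller sample and $g$ is nonincreasing in the others. So the conditional covariance is nonnegative.

It remains to consider the covariance of the two conditional means. For $i\ge3$ it is zero. For $i=1$, the difference $\chi_*-k$ has a fixed sign. The coin outcome that raises $\chi_1$ therefore lowers $\chi_2$ and raises $g$, so this covariance is nonnegative. The case $i=2$ is symmetric.

(b) Let the affine pieces $L,L'$ attain $\Phi$ at $\xi,\xi'$, with coefficient vectors $a\le a'$. Then
$$L(\xi\wedge\xi')+L'(\xi\vee\xi')=\Phi(\xi)+\Phi(\xi')+\langle a'-a,(\xi-\xi')_+\rangle .$$
Thus $\Phi$ is supermodular, and its increment $\partial_i\Phi$ in coordinate $i$ is nondecreasing in the other coordinates.

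Replace the coordinates by independent copies, one at a time. Step $i$ changes the expectation by $-\mathrm{Cov}(\xi_i,\partial_i\Phi)$. This is nonnegative by (a), after averaging over the Bernoulli multipliers and the earlier copies. ∎

### C. Proof of Theorem 1

In a given slot, define
$$g_{b,i}(\mathbf Y)=\frac1U\sum_{u:\,b\in\mathcal B_u}\gamma_{u,i}(Y^u)\,\mathbb 1\{i\notin Y_{b'}\text{ for all }b'\in\mathcal B_u,\ b'<b\}.$$
This is nonincreasing in $\mathbf Y$ and does not depend on whether $i\in Y_b$. By Lemma 1, $Z_{b,i}$ has conditional mean $\mathbb 1\{i\in Y_b\}g_{b,i}(\mathbf Y)$.

Put $\hat g_{b,i}=Z_{b,i}/y_{b,i}$. Lemma 2(a), applied given the past and the other caches, shows that $\mathbb E\hat g_{b,i}\ge\mathbb E g_{b,i}(\mathbf Y)$.

Fix $\mathbf Y^*$, with $|Y_b^*|=C$ without loss of generality. A content in $Y^{*u}\setminus Y^u$ is held by no BS in $\mathcal B_u$, and lies in some $Y_b^*$ with $b\in\mathcal B_u$. Summing (2) over users therefore gives
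$$\mathbb E\big[H_t(\mathbf Y^*)-H_t(\mathbf Y)\big]\le\mathbb E\sum_b\hat g_b(Y_b^*). \tag{4}$$

Now fix a BS and drop $b$. Let $D(z,y)=\sum_i\big(z_i\ln(z_i/y_i)-z_i+y_i\big)$. Step 4 is the $D$-projection of $(y_ie^{\eta\hat g_i})_i$ onto $\{y\in[\eta,1]^N:\sum_i y_i=C\}$. Take $z$ in this set and let $y'$ be the updated vector. Since $\eta\hat g_i\le1$ and $e^s\le1+s+s^2$ on $[0,1]$,
$$D(z,y')\le D(z,y)-\eta\langle z-y,\hat g\rangle+\eta^2\sum_i y_i\hat g_i^2 .$$
Here $y_i\hat g_i^2=Z_i\hat g_i\le\hat g_i$.

Choose $z=(1-\epsilon)\mathbf 1_{Y^*}+\eta\mathbf 1$. Its uniform part cancels the bound on the last term. Initially $D(z,y)\le C\ln(N/C)$, so telescoping gives
$$(1-\epsilon)\sum_t\hat g_t(Y^*)\le\sum_{t,i}Z_{t,i}+\frac{N\ln(N/C)}{\epsilon}.$$

Let $G=\mathbb E\sum_t\mathrm{hit}_t$ and $G^*=\mathbb E\sum_tH_t(\mathbf Y^*)$. Summing over BSs and using (4), we get $(1-\epsilon)(G^*-G)\le G+K/\epsilon$. Hence
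$$G\ge\frac{1-\epsilon}{2}G^*-\frac{K}{2\epsilon}. \tag{5}$$
As $G^*\le T$, the regret bound follows for $T\ge K$. It is trivial for $T<K$.

For the offline claim, let $h_0=\max_{b,i}g_{b,i}(\emptyset)\le\mathrm{OPT}$. If $h_0=0$, then $\mathrm{OPT}=0$ by (2). Otherwise run the algorithm for $\lceil K/\epsilon^2\rceil$ slots with the feedback
$$Z_{b,i}=\mathbb 1\{i\in Y_b\}\,g_{b,i}(\mathbf Y)/h_0\in[0,1].$$
Return the placement of a uniformly random slot. Inequality (5) for $H/h_0$ gives the claim. ∎

### D. Proof of Theorem 2

We first record a normal approximation. Let $(V_1,V_2)$ be a sum of independent centred vectors in $[-1,1]^2$ whose squared norms have total expectation $O(R)$. With $\sigma$ denoting standard deviation,
$$\mathbb E\max\{0,V_1,V_1+V_2\}=\frac{\sigma(V_1)+\sigma(V_2)+\sigma(V_1+V_2)}{2\sqrt{2\pi}}+O(R^{1/3}). \tag{6}$$
For Gaussian vectors this is exact. By symmetry the expected maximum is half the expected range, and the range is $(|V_1|+|V_2|+|V_1+V_2|)/2$.

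In general, smooth the maximum with a Gaussian kernel of width $\theta$. This changes it by $O(\theta)$ and makes its third derivatives $O(\theta^{-2})$. Replacing the summands by Gaussians one at a time (Lindeberg's method) then costs $O(R/\theta^2)$. Take $\theta=R^{1/3}$.

**Setup.** Program (3) is a relaxation, and sampling preserves the mean of its first term. Fix a user, drop $u$, and number the contents by decreasing relevance. Write $[t]=\{1,\dots,t\}$.

Keep each $i\in Y$ independently with probability $z_i/y_i$. Call the kept set $\Xi$, with indicators $\xi_i$ of mean $z_i$. Let $h$ be the length of its longest initial segment in $\mathcal F$, and put $\ell=\sum_i z_i-h-1$. It suffices to prove $\mathbb E\ell\le c_*\sqrt R+O(R^{1/3})$.

For $0\le t\le N$, define
$$S_t=\sum_{i\le t}(z_i-\xi_i),\qquad G_t=S_t-\sum_{i>t}(x_i-z_i)\le S_t .$$
Let $L=R^{2/3}$. Let $t_1$ be the largest $t$ with $\sum_{i\le t}(1-x_i)\le L$, and $t_2$ the smallest $t$ with $\sum_{i>t}x_i\le L$. Put $I=\{t:t_1<t<t_2\}$.

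Let $\bar S$ be the average of $S_t$ over $I$ with weights $p(t)-p(t+1)$. If these weights sum to zero, let $\bar S=S_{t_1}$. Finally put $E_0=(\max_tS_t-\min_tS_t-L)_+$.

**Claim.** *Either $\ell\le G_t$ for some $t\notin I$, or $\ell\le\bar S+E_0$.*

If $h=|\Xi|$, then $\ell\le G_N$. If $h=R$, then $\ell\le G_0$. Otherwise let $X$ be the completion of the first $h+1$ members of $\Xi$. It is unacceptable. With $\Delta_t=x([t])-|X\cap[t]|$, summation by parts gives
$$\sum_{t<N}\big(p(t)-p(t+1)\big)\Delta_t=\langle p,x\rangle-p(X)>0. \tag{7}$$
There are three cases for each $t$.

- If $[t]\subseteq X$, then $\Delta_t=-\sum_{i\le t}(1-x_i)$.
- If $X\subseteq[t]$, then $\Delta_t=-\sum_{i>t}x_i$.
- Otherwise, all contents added by the completion lie in $[t]$. So $|X\setminus[t]|=h+1-|\Xi\cap[t]|$, which gives $\Delta_t=G_t-\ell$.

In the first two cases $\Delta_t\le0$, and $\Delta_t\le-L$ if $t\in I$. By (7) some $\Delta_t$ is positive, so $\ell\le\max_tS_t$. If $\Delta_t>0$ for some $t\notin I$, the first alternative holds.

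If not, the weighted average of $\Delta_t$ over $I$ is positive. On $I$ we have
$$\Delta_t\le\max\{S_t-\ell,-L\}\le S_t-\ell+E_0 .$$
Averaging gives the second alternative and proves the claim.

**Error terms.** Define
$$E_1=\max_{t\le t_1}\sum_{t<i\le t_1}(\xi_i-x_i),\qquad E_2=\max_{t\ge t_2}\sum_{i>t}(\xi_i-z_i).$$
Both are nonnegative. We have $G_t\le S_{t_1}+E_1$ for $t\le t_1$, and $G_t\le S_N+E_2$ for $t\ge t_2$. By the claim,
$$\ell\le\max\{S_{t_1},\bar S,S_N\}+E_1+E_2+\big(\max_tS_t-\tfrac L2\big)_++\big(\max_t(-S_t)-\tfrac L2\big)_+ .$$
Each of the five terms is a chain maximum in $\xi$. By Lemma 2(b), we may take the $\xi_i$ independent.

Doob's $L^2$ inequality gives $\mathbb EE_2\le2\sqrt L$. It also gives $\mathbb EE_1\le2\sqrt L$, after raising the mean of each $\xi_i$ to $x_i$. Since $(s-L/2)_+\le s^2/(2L)$, each of the last two terms has mean at most $2R/L$. These bounds are all $O(R^{1/3})$.

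**Main term.** We have $\mathbb ES_{t_1}=0$, and for some fixed $a_i\in[0,1]$,
$$V_1=\bar S-S_{t_1}=\sum_{i>t_1}a_i(z_i-\xi_i),\qquad V_2=S_N-\bar S=\sum_{i>t_1}(1-a_i)(z_i-\xi_i).$$
Thus $\sigma(V_1)^2+\sigma(V_2)^2\le\sigma(V_1+V_2)^2\le R$. The numerator in (6) is at most $(1+\sqrt2)\sqrt R$, as required. ∎

### E. Proof of Theorem 3

**(a)** For any set $X$, the count $n\hat o_u(X)$ is a sum of independent Bernoulli variables with mean $no_u(X)\le n(1-w_u)$. A sum of this kind with mean at most $m$ deviates by more than $\zeta m$ with probability at most $2e^{-\zeta^2m/3}$. By a union bound and $U\ge C$, the following hold with probability at least $1-2/T$:

- $|\hat o_u(X)-o_u(X)|\le\zeta(1-w_u)$ for every user, whenever $|X|=R$ or $X=\mathcal N$.
- $\big|\frac1U\sum_u(\hat o_u(Y)-o_u(Y))\big|\le\zeta$ for every cache $Y$.

Work on this event. If $Q_u<2\zeta$, every list is accepted and falls short by at most $2\zeta$. Otherwise, a truly acceptable list is accepted because $Q_u-\zeta\ge(Q_u-2\zeta)(1+\zeta)$. The top list under $\hat o_u$ therefore passes the threshold test too. Any list passing the test has
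$$p_u(X)\ge(Q_u-2\zeta)(1-\zeta)-\zeta\ge Q_u-4\zeta .$$

Also $|\hat w_u-w_u|\le\zeta$, so the estimated and true hit rates of any cache and lists differ by at most $2\zeta$. After step 2, each slot thus contributes at most $\beta+4\zeta$ to the $\alpha$-regret and $4\zeta$ to the violation. Step 2, truncated at $T$, lasts $O(\Psi\ln(NUT))$ slots. The failure event contributes $O(1)$.

The offline arguments of Appendices C and D do not use normalization of the preferences, so both solvers apply to the estimated instance.

**(b)** Let $a=\lceil R/2\rceil$, $r=\lfloor R/2\rfloor$, $M=\lfloor(N-C)/2\rfloor$ and $\epsilon=\Psi/(2T)$. Then $M\ge\max\{2C,N/3\}$.

Designate $C$ contents as *anchors* and form $M$ disjoint pairs from the rest. A user is specified by a cyclic interval of $a$ anchors and a cyclic interval of $r$ pairs. All $CM$ choices of starting points occur.

The user gives weight 3 to each of its anchors, weights $1+\epsilon$ and $1-\epsilon$ to the members of each of its pairs, and weight 0 elsewhere. The better member is chosen uniformly and independently for each user and pair. Preferences are the weights divided by $W=3a+2r\in[2R,3R]$.

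Set $w_u=w$ and $Q_u=(3a+(1+\epsilon)r)/W$. Only the top list is acceptable. All expectations below also average over the instance.

*Cost of exploration.* Suppose that $s_t$ non-anchors are cached in slot $t$, and let $v_t$ be the average shortfall in quality. Put $\gamma=w/R+3(1-w)/W\ge1/R$. Caching the anchors earns $\gamma a$.

A cached content of positive weight earns at most $\gamma$ from a user. A listed content of weight 0 earns at most $1/R$ and causes a shortfall of at least $1/W$. So the expected hit rate is at most
$$\gamma\big(a(C-s_t)/C+rs_t/M\big)+3v_t\le\gamma a-\frac{s_t}{4C}+3v_t .$$
With $\bar s=\mathbb E\sum_ts_t$, this gives
$$\mathrm{Reg}_1+3\,\mathrm{Vio}\ge\frac{\bar s}{4C}. \tag{8}$$

*Cost of ignorance.* Call a user's pair *wrong* unless the list contains its better member and omits its worse one. A list that differs from the top list in $k$ contents has at most $2k$ wrong pairs and a shortfall of at least $2\epsilon k/W$. So the shortfall is at least $\epsilon/W$ times the number of wrong pairs.

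Swap the two weights of one pair for one user. In a slot where neither member is cached, the law of the observation is unchanged. In any other slot, its Kullback–Leibler divergence is at most the $\chi^2$ divergence of the full request laws, which is at most
$$2\cdot\frac{(2\epsilon(1-w)/W)^2}{(1-w)/(2W)}\le\frac{8(1-w)\epsilon^2}{R}.$$
By the chain rule, the divergence between histories, averaged over instances, users and their pairs, is at most $8(1-w)\epsilon^2\bar s/(RM)$.

Suppose $\bar s\le RM/(16(1-w)\epsilon^2)$. Pinsker's and Jensen's inequalities then bound the average total variation distance by $1/2$. Every list gets the pair wrong in at least one of the two instances, so the average probability of a wrong pair is at least $1/4$. Therefore
$$\mathrm{Vio}\ge\frac{T\epsilon r}{4W}\ge\frac{\Psi}{72}.$$

Otherwise (8) gives $\mathrm{Reg}_1+3\,\mathrm{Vio}\ge\kappa/(192\epsilon^2)\ge\Psi/48$. In both cases some instance satisfies the claim. ∎

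### F. Proof of Theorem 4

**A common step.** Each reduction specifies *public* contents, user types with integer scores, and uncacheable *fillers* of the top score. Contents of score 0 never occur in acceptable lists. For a public cache $Y$, let $h$ be the largest number of cached contents in an acceptable list, and $\bar h(Y)$ its average over types.

To obtain an actual instance, replace each type by $M\ge R$ users. Give each user $M$ private fillers, which have score 0 for everyone else. Normalize each user's scores to get $p_u$, and rescale its threshold.

Every cache then has $p_u(Y)\le C/M$, and contains a private filler of at most a $C/M$ fraction of the users. Hence
$$\Big|\mathrm{OPT}-\frac wR\max_Y\bar h(Y)\Big|\le\frac{2C}M .$$
A polynomially large $M$ makes this error negligible, so it suffices to produce gaps in $\bar h$.

**(a)** Fix $\epsilon<1/6$, take $\eta=\epsilon^3/12$ in SSEH, and put $C=\delta n\ge2$. We may assume three facts, since otherwise the answer is immediate:

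- $C\ge d/2$, which holds in every Yes instance.
- $\delta\le2\eta$, which holds in every No instance, as a random $C$-set shows.
- $2\eta d\ge1$, which holds in every No instance, as a $C$-set containing $\lfloor C/2\rfloor$ disjoint edges shows.

Set $r=\lceil\epsilon/\delta\rceil$, $\beta=r\delta\in[\epsilon,2\epsilon]$, $v=\lceil\beta d\rceil\le3\epsilon d$ and $R=\min\{d,C\}>v$.

The public contents are the vertices, and the types are the $r$-tuples $z$ of vertices. Fillers score 4, neighbours of any $z_j$ score 3, and other vertices score 2. A list is acceptable if its smallest and $(v+1)$-th smallest scores sum to at least 6.

So either all scores are at least 3, or the list consists of fillers and at most $v$ vertices. If $|Y|=C$ and $n_z$ cached vertices score 3, then
$$h=\max\{v,\min\{n_z,R\}\}.$$

*Yes case.* Cache $S$. Some $z_j$ lies in $S$ with probability at least $\beta-\beta^2/2\ge(1-\epsilon)\beta$. The first such vertex is uniform in $S$. It has at most $R$ neighbours in $S$, and at least $(1-\eta)d$ on average. Thus
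$$\bar h\ge v+(1-\epsilon)\beta\big((1-\eta)d-v\big)\ge(2-5\epsilon)\beta d .$$

*No case.* Fix $Y$ with $|Y|=C$, and let $\phi(x)$ be the fraction of neighbours of $x$ in $Y$. Its mean is $\delta$. Every set $J$ of size $2C$ has $e(J,J)\le6\eta dC$, because a random $C$-subset keeps each edge with probability at least $1/6$.

Apply this to a set $J$ containing $Y$ and the $C$ vertices of largest $\phi$. Those $C$ values sum to at most $6\eta C$, so every other value is at most $6\eta$. Hence $\sum_x\phi(x)^2\le12\eta C$.

It follows that $\sum_j\phi(z_j)$ has mean $\beta$ and variance at most $12\eta\beta\le\epsilon^2\beta^2$. Since $n_z\le d\sum_j\phi(z_j)$,
$$\bar h\le v+\epsilon\beta d\le(1+2\epsilon)\beta d .$$
Letting $\epsilon\to0$ proves (a).

**Label cover for (b) and (c).** We use Feige's theorem [18] in the form stated in [17], [19]. For every $k\ge2$ and $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. Given a regular $k$-uniform hypergraph $(V,E)$ and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e$, distinguish:

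- **Yes:** some labelling of $V$ makes all $k$ projected labels agree on every edge.
- **No:** under every labelling, two projected labels agree on at most a $\delta$ fraction of the edges.

Take $\delta=k^{-5}$, public contents $V\times\Sigma$, and $C=|V|$. A type consists of a uniform edge $e$ and independent, identically distributed score vectors $\omega_c$, one for each $c\in\Sigma'$, each indexed by the vertices of $e$. Rational probabilities are realized by repeating types. Content $(v,l)$ scores $\omega_{\pi_{e,v}(l)}(v)$ if $v\in e$, and 0 otherwise.

In the Yes case we cache the labelling. The $k$ cached contents on $e$ then take their scores from a single vector $\omega_c$.

In the No case, fix a cache and let $n_e$ count its contents on the vertices of $e$. Regularity gives $\mathbb En_e\le k$. Say that $e$ *clashes* if cached contents at two of its vertices have the same projection.

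At most a $1/k$ fraction of edges have $n_e>k^2$. Label each vertex by a uniformly random cached label, if it has one. A clashing edge with $n_e\le k^2$ then has an agreement with probability at least $k^{-4}$. So at most a $2/k$ fraction of edges clash. On every other edge, each $\omega_c$ scores the cached contents of at most one vertex.

**(b)** Let $r=\lfloor R/2\rfloor$ and $k\ge R$. The vector $\omega_c$ gives score $r+1$ to a random set of $R-r$ vertices, score $r$ to $r$ other random vertices, and 0 to the rest. Fillers score $r+1$, and the threshold on the sum is $R(r+1)-r$.

If $n_1$ and $n_2$ cached contents score $r+1$ and $r$ respectively, then
$$h(n_1,n_2)=\min\{R,\ n_1+r,\ n_1+n_2\}.$$
In the Yes case $\bar h=R$.

On a non-clashing edge, $(n_1,n_2)=\sum_cm_c\zeta_c$ for multiplicities $m_c$ summing to $n_e$. The $\zeta_c$ are independent, equal to $(1,0)$ with probability $(R-r)/k$, to $(0,1)$ with probability $r/k$, and to $(0,0)$ otherwise.

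Let $\psi(n)$ be the mean of $h$ at a sum of $n$ independent such vectors. Since $h$ is concave, Jensen's inequality lets us replace $m_c\zeta_c$ by a sum of $m_c$ independent copies. So the edge has mean value at most $\psi(n_e)$.

The increments of $h$ are nonnegative and nonincreasing in both arguments, so $\psi$ is nondecreasing and concave. Hence $\bar h\le\psi(k)+2R/k$ in the No case.

Finally, $R-\psi(k)=\mathbb E\max\{0,V_1,V_1+V_2\}$ with $V_1=R-r-n_1$ and $V_2=r-n_2$. As $k\to\infty$, the three variances in (6) tend to $R-r$, $r$ and $R$. For a large fixed $k$, the gap is therefore at least $c_*\sqrt R-O(R^{1/3})$.

**(c)** Let $R=k$ and $\mu=3/7$. With probability $\mu/k$, the vector $\omega_c$ gives every vertex score $k$. Otherwise it gives one uniformly random vertex score 1 and the rest 0. Fillers score $k+1$, and the threshold on the sum is $k^2$.

If $n_1$ and $n_2$ cached contents score $k$ and 1 respectively, then
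$$h=\min\{n_1,k\}+\mathbb 1\{n_1=0,\ n_2\ge1\}.$$
In the Yes case $\bar h=1+\mu-\mu/k$.

In the No case, $n_1$ has overall mean at most $\mu$. Consider a non-clashing edge with $ks\le n_e$ distinct projected labels. There the indicator has mean
$$(1-\mu/k)^{ks}\big(1-(1-1/k)^{ks}\big)\le\varphi(s)+1/k,\qquad\varphi(s)=e^{-\mu s}(1-e^{-s}).$$

The function $\varphi$ is concave and increasing up to $\ln(1+1/\mu)>1$, and decreasing afterwards. It therefore lies below its tangent at 1, which has positive slope. Since $\mathbb En_e\le k$, averaging over edges gives $\bar h\le\mu+\varphi(1)+3/k$.

As $k\to\infty$, the ratio of the two bounds tends to
$$\frac{\mu+(1-1/e)e^{-\mu}}{1+\mu}=0.58825\ldots<0.589 .$$
This proves (c). ∎
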